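# Robust Safety Synthesis for Fully Connected Small-Gain Networks: Dependence on the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small-gain condition can make the error of a compositional finite abstraction independent of the number $N$ of subsystems. We ask whether it does the same for the answer to a control problem. We consider identical subsystems coupled through their average under a linear small-gain condition, with bounded inputs, worst-case disturbances and centralized state feedback. One finite-automaton safety specification is imposed on every subsystem over an infinite horizon.

We determine exactly, up to finitely many sizes, on which sets of sizes a specification can be realizable and unrealizable with a fixed margin. There are only two constraints: the two cases can be told apart in time polynomial in $N$, and deleting a small fraction of the subsystems costs little margin. With a suitable specification, every pattern obeying these constraints occurs in each member of a simple class of scalar networks, which includes linear networks with arbitrarily weak coupling and arbitrarily small disturbances.

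For these networks, the optimal safety margin need not converge as $N\to\infty$, and realizability for all $N$ is undecidable even with a fixed gap. Complete finite abstractions of size polynomial in $N$ exist, but no single exponent bounds their size, or the time needed for synthesis, over all specifications. These lower bounds use no unproved complexity hypothesis.

---

Finite abstractions turn controller synthesis into a game on a finite graph. If the abstraction is complete, the outcome of the game decides, up to the abstraction error, whether the concrete system admits a controller. For a network, the abstraction is assembled from abstractions of the subsystems. Swikir and Zamani [SZ] showed that, under a small-gain condition, the resulting error is governed by the largest local error. In their example of a fully connected network, both the condition and the error bound hold uniformly in the number $N$ of subsystems.

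The purpose of such uniformity is to control networks of any size. In a fully connected small-gain network, one subsystem changes the trajectories of the others by only $O(1/N)$, uniformly in time. It is therefore natural to expect that all large networks of this kind behave alike, and that one finite game settles the synthesis problem for all of them up to a small error.

In this work, we show that this expectation fails in the presence of disturbances, and we determine what replaces it. Let $J_\Phi(N)$ be the best margin with which a centralized controller can make all $N$ subsystems satisfy a finite-automaton safety specification $\Phi$ against all disturbances. Under a linear small-gain condition, $J_\Phi$ obeys two constraints:

1. The cases $J_\Phi(N)\ge\varepsilon$ and $J_\Phi(N)\le-\varepsilon$ can be distinguished in time polynomial in $N$.
2. The margin cannot drop by much when $N$ decreases by a small fraction.

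Our main result, Theorem 3.7, says that these are the only constraints on where $J_\Phi$ is uniformly positive and where it is uniformly negative. The plant need not be designed for this purpose. For example, one may take
$$x_i(k+1)=\frac gN\sum_{j=1}^N x_j(k)+u_i(k)+d_i(k),\qquad |u_i|\le1,\quad |d_i|\le D,$$
with any $0<g<1$ and $0<D\le 1/10$. Only the specification varies.

Theorem 3.8 draws the consequences. In general there is no limit of the margin, no computable cutoff and no complete system of finite certificates for all $N$. There is also no complete synthesis method whose running time is a polynomial of fixed degree in $N$. These conclusions persist if a small fixed fraction of the subsystems is allowed to fail. The specifications are constructed for the proofs, and we make no such claim about particular ones such as staying in an interval.

**Related Work.** Compositional abstractions are built from small-gain conditions in [PPD, SZ] and from dissipativity in [SGZ]. Infinite networks are treated in [LNZ], where local controllers give a sufficient condition for safety. Our results do not contradict these works. They limit what any complete method can achieve. Histogram abstractions and rounding are used in [NO] for open-loop synthesis with dynamically independent subsystems, and Section 2 adapts these tools. For expected-cost criteria, convergence to a mean-field limit is known under suitable regularity assumptions, see [BK].

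The closest model in parameterized synthesis is that of [BDGGG], where a controller sends one common action to $N$ nondeterministic automata. There, winning is monotone in $N$ and winning for all $N$ is decidable. The stochastic variant is also decidable [CFO]. Undecidability is classical for other parameterized systems [AK, EFM], as is the use of groups of agents as counters [AADFP]. In those models a single process can send a message that others receive exactly. Here its influence vanishes as $N$ grows, while the required margin stays fixed.

Our construction therefore cannot punish a single false claim that a group is nonempty. Instead, a divide-and-choose procedure charges one agent from a reserve for each false claim, while an honest controller pays nothing. The losses accumulate until they are visible in the average. Restarting a computation to accumulate weak evidence is an idea known from probabilistic automata [CL].

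## 1. Notation and Preliminaries

### 1.1. Notation

We write $\mathbb N=\{0,1,\dots\}$ and $[a;b]=[a,b]\cap\mathbb N$. The symbol $\|\cdot\|$ denotes the infinity norm, with the supremum also taken over time for sequences. A *rational box* is a product of intervals with rational or infinite endpoints. We use the convention $\operatorname{sign}0=+1$.

A set $S\subseteq\mathbb N$ is *tractable* if a Turing machine decides whether $N\in S$ in time polynomial in the value $N$.

### 1.2. Fully Connected Networks of Control Systems

**Definition 1.1.** Let $\mathbb X\subset\mathbb R^n$ be a compact rational box and $x^0\in\mathbb X$ a rational point. Let $\mathbb U$ and $\mathbb D$ be nonempty compact subsets of Euclidean spaces, and let $f:\mathbb X\times\mathbb X\times\mathbb U\times\mathbb D\to\mathbb X$ be continuous. The network $\Sigma_N$ is
$$x_i(k+1)=f\big(x_i(k),\bar x(k),u_i(k),d_i(k)\big),\qquad \bar x=\frac1N\sum_{j=1}^Nx_j,\qquad x_i(0)=x^0,$$
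for $i\in[1;N]$. We call $(\Sigma_N)_{N\ge1}$ a *small-gain family* if there are $a,g\ge0$ with $\kappa:=a+g<1$ such that
$$\|f(x,w,u,d)-f(x',w',u,d)\|\le a\|x-x'\|+g\|w-w'\|\tag{1.1}$$
for all arguments. We fix $b$ with $\|x\|\le b$ on $\mathbb X$.

We also call the subsystems *agents*. The right-hand side of (1.1) is at most $\kappa\max\{\|x-x'\|,\|w-w'\|\}$. Hence $\|x-x'\|$ is an alternating simulation function from a subsystem to itself, and the small-gain condition of [SZ] holds for every $N$ with all gains equal to $s\mapsto\kappa s$.

**Lemma 1.2.** *In a small-gain family, let $x$ be the trajectory of $\Sigma_N$ under $(u,d)$. Let $x':\mathbb N\to\mathbb X^N$ satisfy $x'(0)=x(0)$ and*
$$\|x_i'(k+1)-f(x_i'(k),\bar x'(k),u_i(k),d_i(k))\|\le r$$
*for all $i,k$. Then $\|x-x'\|\le r/(1-\kappa)$.*

*Proof.* The error $e(k)=\|x(k)-x'(k)\|$ satisfies $e(0)=0$ and $e(k+1)\le\kappa e(k)+r$. ∎

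A *controller* is any map from histories $(x(0),\dots,x(k))$ to inputs $u(k)\in\mathbb U^N$. After each step, a controller can select a disturbance that explains the observed transition. We call it the *recovered* disturbance. The observed trajectory is also the trajectory under the recovered disturbances.

### 1.3. Specifications and Margins

**Definition 1.3.** A *specification* consists of a finite partition of $\mathbb R^n$ into rational boxes and a deterministic finite automaton that reads the cells of the partition. The automaton has state set $Q$ and an absorbing rejecting state. We identify the specification with the set $\Phi$ of sequences in $\mathbb R^n$ that are never rejected. For $H\in\mathbb N$, let $\Phi^H$ be the set of sequences whose terms at times $0,\dots,H$ are not rejected, and let $\Phi^\infty=\Phi$.

Following [FP], the *margin* of a sequence $\xi$ is
$$\rho_\Phi(\xi)=\min\{1,\operatorname{dist}(\xi,\Phi^c)\}-\min\{1,\operatorname{dist}(\xi,\Phi)\},$$
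where distances are measured by $\|\cdot\|$. As a truncated signed distance, $\rho_\Phi$ is 1-Lipschitz. Define
$$J_\Phi(N)=\sup_{\text{controllers}}\ \inf_{d}\ \min_{i\in[1;N]}\rho_\Phi(x_i).$$
For an integer $0\le m<N$, define $J_\Phi(N,m)$ in the same way, with the minimum replaced by the $(m+1)$-th smallest margin. Thus $J_\Phi(N,m)$ allows $m$ agents to be sacrificed, and $J_\Phi(N)=J_\Phi(N,0)\le J_\Phi(N,m)$.

A *finite safety game* has finitely many positions, of which one is initial and some are unsafe. In each time step the controller chooses an action, and the environment chooses one of the corresponding successor positions.

**Definition 1.4.** A finite safety game is an *$\varepsilon$-complete abstraction* of $(\Sigma_N,\Phi)$ if the following holds for every $H\in\mathbb N\cup\{\infty\}$. The controller can avoid the unsafe positions up to time $H$ when $J_{\Phi^H}(N)\ge\varepsilon$, and cannot do so when $J_{\Phi^H}(N)\le-\varepsilon$.

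## 2. Compositionality Results

This section derives the two constraints on $J_\Phi$. It then shows that the dependence on $N$ is simple when there are no disturbances.

### 2.1. Abstractions of Polynomial Size

**Theorem 2.1.** *Fix a small-gain family, a specification $\Phi$ and $\varepsilon\in(0,1)$. Then $(\Sigma_N,\Phi)$ has an $\varepsilon$-complete abstraction that can be constructed and solved in time polynomial in $N$.*

*Proof.* Choose $\eta>0$ with $e:=3\eta/(1-\kappa)<\varepsilon$. Let $\hat{\mathbb X}\subset\mathbb X$ be a finite rational $\eta$-net containing $x^0$, and let $\vartheta$ be the nearest-point map with lexicographic tie-breaking. By uniform continuity, there are retractions $u\mapsto\hat u$ and $d\mapsto\hat d$ onto finite subsets $\hat{\mathbb U}$ and $\hat{\mathbb D}$ such that replacing $(u,d)$ by $(\hat u,\hat d)$ changes $f$ by at most $\eta$. As in [SZ], interconnect the local abstractions
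$$\hat x_i^+=\vartheta\Big(f\big(\hat x_i,\vartheta(\tfrac1N\textstyle\sum_j\hat x_j),\hat u_i,\hat d_i\big)\Big).$$
By Lemma 1.2 with $r=3\eta$, the concrete trajectory under $(u,d)$ and the abstract trajectory under $(\hat u,\hat d)$ are within distance $e$.

Attach a copy of the automaton to each abstract agent, and call a position unsafe if some copy has rejected. Suppose the controller wins this game up to time $H$. A concrete controller can run the game with the rounded recovered disturbances and apply its inputs. This gives $J_{\Phi^H}(N)\ge-e>-\varepsilon$.

Conversely, suppose $J_{\Phi^H}(N)\ge\varepsilon$. Then some concrete controller guarantees margins greater than $e$. The abstract controller simulates it with the disturbances $\hat d$ and plays its rounded inputs. All abstract traces then belong to $\Phi^H$.

The game is invariant under permutations of the agents. We may therefore use histograms on $\hat{\mathbb X}\times Q$ as positions. The controller refines a position to a histogram on $\hat{\mathbb X}\times Q\times\hat{\mathbb U}$, and the environment refines that to one on $\hat{\mathbb X}\times Q\times\hat{\mathbb U}\times\hat{\mathbb D}$. There are polynomially many such histograms. Successors are computed from a fixed finite table and a rational average. Finally, a safety game is solved in time polynomial in its size. ∎

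### 2.2. Comparison of Networks of Different Sizes

**Proposition 2.2.** *For a small-gain family, any specification $\Phi$ and $1\le N\le N'$,*
$$J_\Phi(N)\ge J_\Phi(N')-\frac{2gb}{1-\kappa}\cdot\frac{N'-N}{N'}.$$

*Proof.* Simulate $\Sigma_{N'}$ under a given controller. Feed the recovered disturbances of the real agents to the first $N$ simulated agents, and feed a fixed disturbance to the others. Apply the inputs of the first $N$ simulated agents to the real ones.

The average of the first $N$ simulated states differs from the average of all $N'$ by at most $2b(N'-N)/N'$. Apply Lemma 1.2 with $r=2gb(N'-N)/N'$ and use the Lipschitz property of $\rho_\Phi$. ∎

**Proposition 2.3.** *Consider a small-gain family in which $\mathbb D$ is a singleton. For every $\Phi$ and $\varepsilon>0$ there is $N_0$ with the following property. If $J_\Phi(N)>0$ for some $N$, then $J_\Phi(N')\ge-\varepsilon$ for all $N'\ge N_0$.*

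*Proof.* Take $\eta=(1-\kappa)\varepsilon/5$, a net $\hat{\mathbb X}$ as above, and $N_0\ge b|\hat{\mathbb X}||Q|/\eta$. Let $x_1,\dots,x_N\in\Phi$ form a trajectory. Let $q_i(k)$ be the automaton state just before reading $x_i(k)$.

Form a layered multigraph with vertices $(k,\vartheta(x_i(k)),q_i(k))$. For each $i$ and $k$, add an edge labelled $(x_i(k),u_i(k))$ between the vertices of agent $i$ at times $k$ and $k+1$. Placing $N'/N$ on every edge gives a flow of value $N'$.

By integrality of flows with integer lower and upper capacities, each finite truncation has an integer flow of value $N'$ whose amount through each vertex is the floor or ceiling of the original amount. König's lemma gives such a flow on the whole graph. Decompose it into $N'$ paths, and let $(x_j'(k),u_j'(k))$ be the labels along path $j$.

The automaton states along a path are consistent, so $x_j'\in\Phi$. Moreover,
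$$\|\bar x'-\bar x\|\le2\eta+b|\hat{\mathbb X}||Q|/N'\le3\eta.$$
The points $x_j'(k+1)$ and $f(x_j'(k),\bar x(k),u_j'(k),d)$ have the same image under $\vartheta$, so they differ by at most $2\eta$. Lemma 1.2 with $r=5\eta$ shows that the inputs $u'$ achieve margin at least $-\varepsilon$. ∎

## 3. Construction of Specifications

We now show that Theorem 2.1 and Proposition 2.2 describe all possibilities. Consider the scalar networks
$$x_i(k+1)=\varphi(x_i(k))+g\bar x(k)+u_i(k)+d_i(k),\qquad x_i(0)=0,\tag{3.1}$$
with $|u_i|\le1$ and $|d_i|\le D$.

**Assumption 3.1.** The function $\varphi:\mathbb R\to\mathbb R$ is $a$-Lipschitz and $\varphi(0)=0$. Moreover, $g>0$, $\kappa=a+g<1$ and $0<D\le1/10$.

This is a small-gain family on $[-b,b]$ for any rational $b\ge(1+D)/(1-\kappa)$. Given $\delta\in(0,1]$, set
$$t=\min\Big\{\frac D3,\frac{g\delta}{200}\Big\},\qquad\varepsilon=\frac t8,\qquad\beta=\frac t{b+1}.\tag{3.2}$$

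### 3.1. Protocols

**Definition 3.2.** A *protocol* is a finite program with one common program location and a finite register for each agent. All registers start with the same value. One register bit records membership in a set $R$ of agents, called the *reserve*. Each location prescribes one of the following moves:

- a *private move* of the controller or of the environment, who chooses a bit in $\{\pm1\}$ for each agent;
- a *public move* of the controller or of the environment, who chooses one bit for all agents;
- a *census*, in which no bit is chosen.

After a move, each agent either updates its register or raises an *alarm*. It does so according to a common function of the location, its register and its bit. The next location depends only on the current location and, for a public move, on the bit.

For $N$ agents, a protocol defines two games of perfect information.

In the *strict game*, the controller loses as soon as an alarm is raised or a census finds $|R|<N/2$. It wins every other play.

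In the *$m$-lenient game*, agents that raise an alarm are removed. After the bits of a move have been chosen, the controller may also remove any other agents. Removed agents take no further part. The environment wins when more than $m$ agents have been removed, or when fewer than $(1/2-\delta/4)N$ remaining agents belong to $R$ after a census.

**Lemma 3.3.** *Consider (3.1) under Assumption 3.1, with the constants (3.2). From any protocol one can compute a specification $\Phi$ such that, for all $N\ge1$ and $h\in\mathbb N\cup\{\infty\}$:*

*(a) if the controller can survive $h$ moves of the strict game, then $J_{\Phi^{4h}}(N)\ge\varepsilon$;*

*(b) if $m\le\beta N$ and the environment can win the $m$-lenient game within $h$ moves, then $J_{\Phi^{4h}}(N,m)\le-\varepsilon$.*

*Proof.* We divide the times $1,2,\dots$ into consecutive *slots* of length four. Each slot implements one move.

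*Admissible traces.* In a slot, an agent's trace takes values $\xi_1,\dots,\xi_4$, with which we associate two symbols $v,s\in\{\pm1\}$. The agent's monitor keeps a register and its own copy of the location. It updates them as the protocol prescribes, using this table.

| Move | Bit received | Requirement on the symbols | $\theta$ |
|---|---|---|---|
| private, either player | $v$ | none | 0 |
| public, controller | $v$ | $s=v$ | 1 |
| public, environment | $s$ | none | 0 |
| census | none | $s=+1$, and $v=+1$ iff the agent is in $R$ | 0 |

For $0\le t'\le t$, a trace is *$t'$-admissible* for $h$ slots if there are symbols that meet these requirements, cause no alarm, and satisfy the following in each of those slots:
$$|\xi_1|\le D+t',\qquad|\xi_2-v/4|\le D+t',\qquad|\xi_3|,|\xi_4|\le2+t',\tag{3.3}$$
$$v\xi_1\ge-t'\quad\text{if the move belongs to the environment},\tag{3.4}$$
$$s\big(\xi_3-\varphi(\xi_2)\big)\ge1-D+g(\theta/4-D)-t'.\tag{3.5}$$
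Because the input saturates, (3.5) will act as a test on the average.

Since $t\le0.005$, (3.3) gives $v\xi_2>0$ and $|\varphi(\xi_2)|\le0.36$. The right-hand side of (3.5) is at least $0.79$. Hence the symbols are determined by the trace: $v=\operatorname{sign}\xi_2$ and $s=\operatorname{sign}\xi_3$. Also, changing a trace by at most $r$ increases the required tolerance $t'$ by at most $2r$.

*The specification.* Partition $[-3,3]$ into finitely many rational intervals of length at most $\varepsilon$, and round each interval to one of its points. Round the two remaining half-lines to $\pm4$. Let the automaton store the rounded values of the current slot, and let it reject at the end of the slot if the rounded trace is no longer $4\varepsilon$-admissible. This defines $\Phi$.

The numerical tests form a finite table that does not depend on the protocol, so $\Phi$ is computable from the protocol. An $\varepsilon$-perturbation followed by rounding inside $[-3,3]$ changes a value by at most $2\varepsilon$. As $t=8\varepsilon$, we obtain:

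- a trace that is $0$-admissible for $h$ slots has margin at least $\varepsilon$ for $\Phi^{4h}$;
- a trace that is not $t$-admissible for $h$ slots has margin at most $-\varepsilon$ for $\Phi^{4h}$.

In the rest of the proof, $z_i=\varphi(x_i)+g\bar x+u_i$ is the nominal successor of agent $i$. Note that $|\varphi(x_i)+g\bar x|\le\max_j|x_j|$.

*Proof of (a).* The controller keeps $\max_i|x_i|\le0.55$ at the start of each slot, and acts as follows.

1. It sets $z_i=0$.
2. It sets $z_i=v_i/4$. In a move of the environment it takes $v_i=\operatorname{sign}\xi_{i,1}$. In its own moves it takes the bits prescribed by its strategy. In a census it takes the required symbols.
3. It sets $u_i=s_i=\operatorname{sign}\bar v$, where $\bar v=\frac1N\sum_iv_i$.
4. It minimizes $|z_i|$.

The states after these steps are bounded in absolute value by $0.1$, $0.35$, $1.45$ and $0.55$. In particular, all the inputs lie in $[-1,1]$, and (3.3) and (3.4) hold with $t'=0$.

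All agents receive the same bit in every public move, so the symbols describe a play of the strict game. As long as the controller has not lost, the requirements in the table hold and $s_i\bar v\ge\theta$. After step 2 we have $|\bar x-\bar v/4|\le D$. Therefore
$$s_i\big(\xi_{i,3}-\varphi(\xi_{i,2})\big)=gs_i\bar x+1+s_id_i\ge g(\theta/4-D)+1-D.$$
Thus all traces are $0$-admissible for $h$ slots.

*Proof of (b).* Fix a controller. It is deterministic, so the disturbances may be chosen with knowledge of the $z_i$. Call an agent *eliminated* once its trace can no longer be $t$-admissible. We show by induction that, while at most $m$ agents are eliminated, the others share one location and describe a play of the lenient game in which the environment follows its winning strategy. Eliminated agents are regarded as removed.

For each agent not yet eliminated, choose the disturbances in a slot as follows. Unspecified disturbances are zero.

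1. If $|z_i|>t$, take $d_i=D\operatorname{sign}z_i$, which eliminates the agent. Otherwise, in a move of the environment, take $d_i=De_i$, where $e_i$ is the bit prescribed by its strategy. Then $e_i\xi_{i,1}\ge D-t>t$, so (3.4) forces $v_i=e_i$.
2. The values of $\xi_2$ allowed by (3.3) form two disjoint closed intervals. If $[z_i-D,z_i+D]$ is not contained in one of them, choose a value outside both. Otherwise $|z_i-v_i/4|\le t$, and we take $d_i=-D$.
3. The values of $\xi_3$ allowed by (3.5) form two disjoint closed half-lines. If $[z_i-D,z_i+D]$ is not contained in one of them, choose a value outside both.

Let $A$ be the set of agents not eliminated at the end of the slot, and suppose $|A|\ge N-m$. Put $\bar v=\frac1N\sum_{i\in A}v_i$. The average $\bar x$ after step 2 satisfies
$$|\bar x-(\bar v/4-D)|\le t+\beta(b+D)\le2t.$$
For $i\in A$, step 3 and $|u_i|\le1$ give $s_i\bar x\ge\theta/4-D-t/g$. Since $8t+4t/g\le12t/g\le0.06\delta$, it follows that
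$$s_i\bar v\ge\theta-4D(1-s_i)-0.06\delta\ge\theta-0.86.\tag{3.6}$$

We check each kind of move.

- In a private move, the $v_i$ are legal choices. They equal the prescribed bits if the move belongs to the environment.
- In a public move of the controller, (3.6) gives $s_i\bar v>0$. Hence all bits $v_i=s_i$, $i\in A$, agree.
- In a public move of the environment with bit $e$, we have $e\bar v=|A|/N>0.99$. Hence (3.6) forces $s_i=e$.
- In a census, $s_i=+1$, so (3.6) gives $2|R\cap A|-|A|\ge-0.06\delta N$. Since $\beta\le\delta/200$, this implies $|R\cap A|\ge(1/2-\delta/4)N$.

This completes the induction, and shows that no census fails while at most $m$ agents are eliminated. Since the environment wins within $h$ moves, more than $m$ traces are not $t$-admissible for $h$ slots. ∎

### 3.2. Computation by Protocols

An *alternating counter machine* with input $M$ has a finite program and finitely many counters with values in $[0;M]$, initially zero. An instruction does one of four things: it changes a counter by $\pm1$, tests whether a counter equals $0$ or equals $M$, lets the environment choose between two next instructions, or lets the controller do so. There is also one distinguished *final* instruction. The program never moves a counter out of its range.

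The next lemma is the unary case of the identity between polynomial time and alternating logarithmic space [CKS], in its formulation by alternating multihead automata [K]. The head positions serve as counters, and rejecting computations are made to loop.

**Lemma 3.4** ([CKS, K])**.** *For every tractable $S'\subseteq\mathbb N$ there is an alternating counter machine with the following property. If $M\in S'$, the environment can force the final instruction. Otherwise the controller can avoid it forever. The machine is computable from a polynomially clocked Turing machine for $S'$.*

A false claim that a set is empty is easy to punish, because its members can raise an alarm. The difficulty is a false claim that a set is nonempty, since the controller can imagine an extra agent as in Proposition 2.2. The procedure Settle below deals with this.

**Lemma 3.5.** *For every tractable $S$ there is a protocol, computable from a polynomially clocked Turing machine for $S$, such that:*

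*(a) the controller wins the strict game if $N\in S$ and $N\ge2$;*

*(b) the environment wins the $m$-lenient game if $N\ge2/\delta$, $m<N$ and $S\cap[N-m,(1+\delta)N]=\emptyset$.*

*Proof.* For $r\in\{0,1\}$, let $\mathcal M_r$ be the machine of Lemma 3.4 for the set $\{M:2M+r\notin S\}$. Every set below is stored by one membership bit in each register, and $F$ denotes the set of agents outside $R$. We use four procedures.

**Select$(A)$.** The controller privately chooses a set $Z$, and members of $Z\setminus A$ raise an alarm. The environment then sends private bits, and the controller announces a public bit. Every member of $Z$ whose private bit differs from the announced bit raises an alarm.

**Pick$(A)$**, for $A\subseteq F$. Run Select$(A)$. The environment then publicly accepts or objects. After an objection, run Settle and end the current round.

**Halve$(A)$.** The controller privately splits $A$ into two parts, which may be empty. The environment publicly chooses the part that replaces $A$.

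**Settle.** Set $X=R$ and $Y=F\setminus Z$, and run Halve$(X)$. Then, for as long as the environment publicly asks to continue, run Halve$(X)$ and Halve$(Y)$. Finally, the controller privately chooses $Y'\subseteq Y\cup Z$, and $R$ becomes $(R\setminus X)\cup Y'$.

At the beginning of the protocol, the controller privately chooses $R$. The play then proceeds in *rounds*. Between any two moves of a round we insert a public move in which the environment may abort the round, leaving $R$ unchanged. A round has three phases.

1. Clear all sets except $R$, and hold a census.
2. For as long as the controller publicly asks to continue, run Pick$(F\setminus B)$ and add $Z$ to a set $B$, then run Select on all agents and mark the selected ones. Next, the controller announces $r\in\{0,1\}$. If $r=1$, it selects and marks once more. Every agent that is neither marked nor in $B$ then raises an alarm.
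3. Run $\mathcal M_r$ with $M=|B|$, representing each counter by a set $C\subseteq B$.
   - An increment runs Pick$(B\setminus C)$ and adds $Z$ to $C$. A decrement runs Pick$(C)$ and removes $Z$ from $C$.
   - To test whether $A=C$ or $A=B\setminus C$ is empty, the controller announces the answer. If it says "empty", the members of $A$ raise an alarm. Otherwise Pick$(A)$ is run.
   - Choices of the two players are public moves.
   - At the final instruction, all agents raise an alarm.

This program has finitely many locations and register values.

*Proof of (a).* Write $N=2M+r$ with $r\in\{0,1\}$, so that $M\ge1$. The controller maintains $|R|=M+r$ and $|F|=M$. Every census then succeeds.

It always selects exactly one agent and announces that agent's private bit. In phase 2 it puts all of $F$ into $B$ and marks all of $R$. In phase 3 it answers tests truthfully and avoids the final instruction, which is possible because $2M+r\in S$. No alarm is raised.

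It remains to show that Settle can preserve $|R|$. The controller splits every set as evenly as possible. After the first halving, $|X|\le\lceil(M+1)/2\rceil\le M$. Initially $|Y|=M-1$ and $|Z|=1$. After $j$ further pairs of halvings,
$$|X|\le\Big\lceil\frac M{2^j}\Big\rceil=\Big\lfloor\frac{M-1}{2^j}\Big\rfloor+1\le|Y\cup Z|.\tag{3.7}$$
The controller can therefore choose $|Y'|=|X|$. If the environment never stops the halving, the controller also wins.

*Proof of (b).* All sets now refer to the remaining agents. The environment uses the following strategy.

- If an agent has been removed in the current round, it aborts at the next opportunity. Otherwise it does not abort.
- If $|Z|\ge2$ in Select, it sends different bits to two members of $Z$. This forces a removal.
- In Pick, it objects exactly when $Z=\emptyset$.
- In Settle, it keeps a nonempty part of $X$ and a smallest part of $Y$. It stops when $Y=\emptyset$.
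- In phase 3, it plays to force the final instruction.

Suppose the environment never wins, and consider a round with no removal. After its census, $|R|\ge(1/2-\delta/4)N>0$. Every selected set in this round has at most one member.

Assume that every Pick in the round has $|Z|=1$. Each iteration of phase 2 then enlarges $B$, so that phase ends. With $M=|B|$, at most $M+r$ agents are marked. No alarm is raised and $B\subseteq F$, so
$$N-m\le2M+r\le2(N-|R|)+1\le(1+\delta/2)N+1\le(1+\delta)N.$$
Hence $2M+r\notin S$. Phase 3 simulates $\mathcal M_r$ faithfully, so the environment reaches the final instruction. This causes removals, a contradiction.

Thus some Pick has $Z=\emptyset$. The ensuing Settle ends after finitely many moves, with $X\ne\emptyset$ and $Y\cup Z=\emptyset$. So the round ends and $|R|$ decreases.

Every round is therefore finite, and at most $N$ consecutive rounds have no removal. Hence more than $m$ agents are eventually removed, a contradiction. ∎

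### 3.3. Characterization of the Dependence on the Network Size

**Theorem 3.6.** *Consider (3.1) under Assumption 3.1. Let $\delta\in(0,1]$, and let $\varepsilon,\beta$ be given by (3.2). For every tractable $S$ there is a specification $\Phi$, computable from a polynomially clocked Turing machine for $S$, such that:*

*(a) $J_\Phi(N)\ge\varepsilon$ for every $N\in S$ with $N\ge2$;*

*(b) $J_\Phi(N,m)\le-\varepsilon$ whenever $N\ge2/\delta$, $0\le m\le\beta N$ and $S\cap[N-m,(1+\delta)N]=\emptyset$.*

*Proof.* Apply Lemma 3.3 with $h=\infty$ to the protocol of Lemma 3.5. ∎

Let $P_+$ and $P_-$ be sets of positive integers. We say that $\Phi$ *separates* $(P_+,P_-)$ if, for some $\varepsilon>0$, one has $J_\Phi(N)\ge\varepsilon$ for all but finitely many $N\in P_+$, and $J_\Phi(N)\le-\varepsilon$ for all but finitely many $N\in P_-$. We can now state the main result.

**Theorem 3.7.** *For any sets $P_+,P_-$ of positive integers, the following are equivalent.*

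*(i) Some small-gain family has a specification that separates $(P_+,P_-)$.*

*(ii) There are a tractable set $S$ and $\delta>0$ such that $N\in S$ for all but finitely many $N\in P_+$, and $S\cap[N,(1+\delta)N]=\emptyset$ for all but finitely many $N\in P_-$.*

*(iii) Every family (3.1) satisfying Assumption 3.1 has a specification that separates $(P_+,P_-)$.*

*Proof.* Assume (i), with a margin $\varepsilon$ that we may take below $1$. Let $S$ be the set of sizes for which the controller wins the $(\varepsilon/2)$-complete abstraction of Theorem 2.1 over the infinite horizon. This set is tractable and contains all but finitely many members of $P_+$.

Choose $\delta>0$ with $2gb\delta/(1-\kappa)\le\varepsilon/2$. If $N'\in S\cap[N,(1+\delta)N]$, then $J_\Phi(N')>-\varepsilon/2$, and Proposition 2.2 gives $J_\Phi(N)>-\varepsilon$. This happens for only finitely many $N\in P_-$, which proves (ii).

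Given (ii), we may assume $\delta\le1$. Theorem 3.6 with $m=0$ then gives (iii). Finally, (iii) implies (i) because Assumption 3.1 can be satisfied. ∎

### 3.4. Consequences for Abstraction-Based Synthesis

Take $\delta=1/2$ in (3.2), so that $\varepsilon$ and $\beta$ depend only on the plant. Call $N$ *good* for $\Phi$ if $J_\Phi(N)\ge\varepsilon$, and *bad* if $J_\Phi(N,\lfloor\beta N\rfloor)\le-\varepsilon$.

**Theorem 3.8.** *Fix any family (3.1) satisfying Assumption 3.1.*

*(a) There is a specification for which $4^n$ is good and $2\cdot4^n$ is bad for all $n\ge1$. In particular, $J_\Phi(N)$ has no limit.*

*(b) No recursively enumerable set of specifications contains all those for which every $N\ge2$ is good, and none of those for which every sufficiently large $N$ is bad. In particular, no algorithm distinguishes these two cases.*

*(c) There is no computable function $N_0(\Phi)$ such that, whenever all $N\in[2;N_0(\Phi)]$ are good, no $N\ge2$ is bad.*

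*(d) For every $\ell\in\mathbb N$ there is a specification for which no Turing machine running in time $O(N^\ell)$ accepts all good $N$ and rejects all bad $N$.*

*(e) For every $\ell\in\mathbb N$ there is a specification $\Phi$ such that, for all large $N$, every $\varepsilon$-complete abstraction of $(\Sigma_N,\Phi)$ has at least $N^\ell$ positions.*

*Proof.* By Theorem 3.6, for each tractable $S$ there is a specification with two properties. Every $N\ge2$ in $S$ is good, and every $N\ge4$ with $S\cap[0.99N,1.5N]=\emptyset$ is bad.

(a) Take $S=\{4^n:n\ge1\}$.

(b) Given a Turing machine, let $S$ be the set of $N$ such that it runs for more than $N$ steps on the empty input. The specification $\Phi$ is computable from the machine. If the machine never halts, every $N\ge2$ is good. If it halts, every large $N$ is bad. A set as in (b) would thus make non-halting recursively enumerable.

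(c) Given such a function, run the machine from (b) for $N_0(\Phi)$ steps. If it has not halted, all $N\in[2;N_0(\Phi)]$ are good. Then no $N\ge2$ is bad, so the machine never halts. This would decide the halting problem.

(d) By the time hierarchy theorem [HS], applied to binary representations of $n$, some set $E\subseteq\mathbb N$ is decidable in time $2^{O(n)}$ but not in time $O(2^{(\ell+1)n})$. The set $S=\{2^n:n\in E\}$ is tractable. For $n\ge2$, the size $2^n$ is good if $n\in E$ and bad otherwise. A machine as in (d) would decide $E$ in time $O(2^{(\ell+1)n})$.

(e) Use the protocol of Lemma 3.5 for $S=\emptyset$. As both counter machines, take one that executes $\ell+1$ nested loops of length $M$ and then reaches the final instruction. With $M=\lfloor N/2\rfloor$, the strategy in part (a) of that lemma loses only at the final instruction. It therefore survives $M^{\ell+1}$ moves.

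For $N\ge4$, the environment wins the $0$-lenient game. That game is finite, so it wins within a bounded number of moves. By Lemma 3.3, the controller in any $\varepsilon$-complete abstraction can survive $4M^{\ell+1}$ steps but cannot survive forever.

In a safety game with $p$ positions, the sets of positions from which the controller can survive $H$ steps decrease with $H$ and are constant from $H=p$ on. Hence $p>4M^{\ell+1}$, which exceeds $N^\ell$ for large $N$. ∎

**Remark 3.9.** Part (b) applies to every sound method that proves realizability for all $N\ge2$ by a finite, algorithmically checkable certificate, such as a contract or a simulation function. Every such method misses some specification whose margin is at least $\varepsilon$ for all $N\ge2$.

**Remark 3.10.** Both coupling and disturbances are needed. If $g=0$, then $J_\Phi(N)=J_\Phi(1)$: one inequality is Proposition 2.2, and the other follows by controlling each agent separately. If $D=0$, Proposition 2.3 shows that no specification separates two infinite sets.

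### 3.5. Invariance Specifications

The automaton can be traded for three additional linear state variables. Fix a rational $c\in(0,1-g)$, and extend each subsystem (3.1) by
$$y^+=cx,\qquad p^+=u',\qquad\tilde p^+=cp,\qquad u'\in[0,1],\tag{3.8}$$
with initial state $(x,y,p,\tilde p)=(0,0,0,-1)$. This is again a small-gain family, and it is linear if $\varphi$ is. We write $\Box K$ for the specification that the state always lies in $K$.

**Proposition 3.11.** *Under Assumption 3.1, every pair $(P_+,P_-)$ satisfying Theorem 3.7(ii) is separated in the family (3.1), (3.8) by a specification $\Box K$, where $K\subseteq\mathbb R^4$ is a finite union of rational boxes.*

*Proof.* Let $\Phi$ separate the pair in (3.1) with margin $\varepsilon$. Identify the non-rejecting automaton states with distinct rationals in $[0,1]$, the initial state being $0$.

Let $K_0$ consist of the points $(x,0,0,-1)$ and the points $(x,c\xi,q',cq)$, where $x\in\mathbb R$, the states $q,q'$ are non-rejecting, and the automaton moves from $q$ to $q'$ on reading $\xi$. Choose a rational $\varepsilon'>0$ such that $4\varepsilon'/c$ is smaller than $1$, than $\varepsilon$, and than all distances between distinct states. Let $K$ be the closed $\varepsilon'$-neighbourhood of $K_0$.

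A controller that enforces $\Phi$ keeps every agent in $K_0$ by using as $u'(k)$ the automaton state after reading $x(0),\dots,x(k)$. Thus $J_\Phi(N)\ge\varepsilon$ implies $J_{\Box K}(N)\ge\varepsilon'$.

Conversely, consider a trace with margin greater than $-\varepsilon'$ for $\Box K$. For $k\ge1$ we have $\tilde p(k)\ge0$, so the state is within $2\varepsilon'$ of a point $(\cdot,c\xi_k,q_k',cq_k)\in K_0$. Since $\tilde p(k+1)=cp(k)$, the choice of $\varepsilon'$ gives $q_1=0$ and $q_{k+1}=q_k'$. Hence $(\xi_1,\xi_2,\dots)\in\Phi$, and
$$|x(k)-\xi_{k+1}|\le2\varepsilon'/c<\varepsilon/2.$$
A controller for the extended network is also one for (3.1), since it can compute the extra variables. Therefore $J_\Phi(N)\le-\varepsilon$ implies $J_{\Box K}(N)\le-\varepsilon'$. ∎

## 4. Case Study

We apply the results to the fully connected network of [SZ], to which we add a disturbance:
$$x(k+1)=(I_N-\tau L)x(k)+\sin x(k)+\nu(k)+d(k).$$
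Here $L$ is the Laplacian of the complete graph, and the sine acts componentwise. We choose $\tau=0.1/N$, $|d_i|\le0.01$, and the local feedback
$$\nu_i=-0.9x_i-\tfrac12\sin x_i+u_i,\qquad|u_i|\le1.$$
Since $(Lx)_i=N(x_i-\bar x)$, the network becomes
$$x_i^+=\tfrac12\sin x_i+0.1\bar x+u_i+d_i.$$
Assumption 3.1 holds with $\kappa=0.6$, and we may take $b=3$. The local abstractions in the proof of Theorem 2.1 give an error of at most $7.5\eta$ for every $N$.

For $\delta=1/2$, (3.2) gives $\varepsilon=3.125\cdot10^{-5}$ and $\beta=6.25\cdot10^{-5}$. We have not optimized these constants. Take $S=\{2^n:n\text{ prime}\}$. Theorem 3.6 gives one specification with the following behavior on networks of $2^n$ subsystems, $n\ge2$:

- if $n$ is prime, the optimal margin for all subsystems is at least $\varepsilon$;
- if $n$ is composite, it is at most $-\varepsilon$, even when a fraction $\beta$ of the subsystems may be sacrificed.

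The normalization in [SZ] is $\tau=0.1/(N-1)$. It keeps the states uniformly bounded and changes the dynamics by $O(1/N)$. Either network can simulate a controller of the other using the recovered disturbances, so by Lemma 1.2 the optimal margins change by $O(1/N)$. The same conclusions therefore hold with margin $\varepsilon/2$ for all large $n$.

## 5. Conclusion

For fully connected networks of identical subsystems under a linear small-gain condition, we characterized, up to finitely many sizes, how realizability of a safety specification with a fixed margin can depend on the network size. The setting has centralized feedback, worst-case disturbances and an infinite horizon. Every possible pattern already occurs in each scalar network satisfying Assumption 3.1. For those networks, the abstraction error is independent of $N$, yet in general there is neither a limiting safety margin nor a computable cutoff. Complete synthesis up to a fixed margin takes time polynomial in $N$, and the degree of the polynomial must depend on the specification.
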